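# Worst-case accuracy of stationary equilibria in limiting average stochastic games

Claude

*Autonomous unpublished manuscript*

Finite limiting average stochastic games with rewards in $[0,1]$ need not have stationary $\varepsilon$-equilibria when $\varepsilon$ is small. We ask how large $\varepsilon$ must be before they always do. For two-person zero sum games the threshold is $1/2$, and one pair of strategies serves all initial states. For $N$-person games with a given initial state it lies between $1-1/N$ and $1-(1+\sqrt N)^{-2}$. For two-person non-zero sum games in which one pair must serve all initial states, no $\varepsilon<1$ suffices, even under perfect information.

*Key words:* Stochastic games, stationary strategies, approximate equilibria.

## Introduction

In 1991 Filar, Schultz, Thuijsman and Vrieze [8] characterized the stationary equilibria of finite stochastic games as global minima of nonlinear programs. Under the limiting average criterion such equilibria may fail to exist, as the Big Match [1, 10] shows. For zero sum games the authors therefore gave a further program, which selects "best" stationary strategies in any case. This suggests a question that seems not to have been considered: how close to equilibrium is some stationary strategy guaranteed to be? With rewards in $[0,1]$ every joint strategy is a $1$-equilibrium, and it is not evident that any smaller constant works for all games.

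In this paper we show that the answer depends on the class of games and on the treatment of the initial state. All games are finite and have rewards in $[0,1]$.

- For $N\ge2$ players and a given initial state, a stationary $\varepsilon$-equilibrium always exists if $\varepsilon>1-(1+\sqrt N)^{-2}$, and need not exist if $\varepsilon<1-1/N$ (Theorem 2.1). The threshold is thus $1-(1+o(1))/N$, uniformly in the numbers of states and actions.
- If one joint strategy must serve all initial states, as in [8], no constant below $1$ works, already for two-person games with perfect information (Theorem 3.1).
- In two-person zero sum games, one pair serves all initial states for every $\varepsilon>1/2$, and $1/2$ cannot be lowered (Theorem 4.1). The pairs selected by the program of [8] can be much worse (Corollary 4.2).

Earlier work shows that history dependent $\varepsilon$-equilibria exist for all $\varepsilon>0$ in two-person games [14, 17], and that stationary ones can fail for small $\varepsilon$. Two-person recursive examples are due to Flesch, Thuijsman and Vrieze [9] and Simon [16]. Boros, Gurvich and Yamangil [2] gave perfect information examples without exact stationary equilibria for all initial states; see also [11]. Our Example 3.2 is of this kind, and what is new in Section 3 is its amplification to a regret arbitrarily close to $1$. Chatterjee and Ibsen-Jensen [4] describe a zero sum game with value $1$ in which stationary strategies guarantee only $0$. That game already implies the lower bound of $1/2$. We know of no earlier upper bound below $1$ that is valid for all games, even in the zero sum case.

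Two ideas are borrowed. Mixing best replies into a joint strategy is the device used to compute $1/2$-equilibria of bimatrix games [5] and $(1-1/N)$-equilibria of $N$-person games in normal form [3, 12]. Setting aside closed sets of states on which play can be fixed in advance is in the spirit of the solvable sets of Vieille [17].

## 1. Preliminaries and notation

We follow the notation of [8]. A *stochastic game* $\Gamma$ has a finite state set $S$, players $K=\{1,\dots,N\}$, finite action sets, rewards $r^k_s$ and transition probabilities $q(s'\mid s,\cdot)$. Except in Example 3.2, **all rewards lie in $[0,1]$**. A two-person game is called *zero sum* if $r^1+r^2=1$; subtracting $1$ from $r^2$ gives the usual normalization.

For a joint stationary strategy $f$, let $\phi^k_s(f)$ be the limiting average payoff to player $k$ from state $s$. We write $\phi_s(f)$ for the vector of these payoffs. Let $f^{\langle k,g\rangle}$ denote $f$ with the strategy of player $k$ replaced by the stationary strategy $g$, and put

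$$b^k_s(f)=\max_g\phi^k_s(f^{\langle k,g\rangle}).$$

By the theory of Markov decision processes [6], one stationary *best reply* attains this maximum for all $s$, and non-stationary strategies do no better. Moreover, $b^k(f)\ge Pb^k(f)$ whenever $P$ is the transition matrix of some $f^{\langle k,g\rangle}$.

The *regret* of player $k$ in state $s$ is $b^k_s(f)-\phi^k_s(f)$. We call $f$ an *$\varepsilon$-equilibrium for $s$* if all regrets in $s$ are at most $\varepsilon$. In the zero sum case, an $\varepsilon$-equilibrium for all initial states is what [8] calls an $\varepsilon$-optimum.

The *carrier* of a mixed action is the set of actions to which it gives positive probability. A mixed action is *completely mixed* if its carrier is the whole action set.

Let $P$ be the transition matrix of $f$, and suppose that $u\ge Pu$. Then $u$ is constant on each recurrent class. Also $u\ge P^*u$, where $P^*$ is the Cesàro limit of the powers of $P$. Since $P^*\phi^k(f)=\phi^k(f)$, and since the columns of $P^*$ at transient states vanish,

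$$u\ge Pu\ \text{ and }\ u\ge\phi^k(f)\text{ on all recurrent classes}\quad\Longrightarrow\quad u\ge\phi^k(f).\tag{1.1}$$

The next two lemmas are standard uses of state-action frequencies (cf. [6]).

**Lemma 1.1.** *Let $f$ and $g$ be joint stationary strategies with the same carriers that differ only in the strategy of player $j$. Let $s_0\in S$ and $\lambda\in[0,1]$. Then there is a joint stationary strategy $h$ with the same carriers, which agrees with $f$ for every player and state at which $f$ and $g$ agree, such that*

$$\phi_{s_0}(h)=(1-\lambda)\phi_{s_0}(f)+\lambda\phi_{s_0}(g).$$

**Proof.** The transient states and the recurrent classes depend only on the carriers. Starting from $s_0$, let $n_s(f)$ be the expected number of visits to $s$ if $s$ is transient, and its expected long-run frequency if $s$ is recurrent. Put $n=(1-\lambda)n(f)+\lambda n(g)$. Define $h$ by changing the strategy of player $j$ in $f$ so that

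$$n_sh^j_s=(1-\lambda)n_s(f)f^j_s+\lambda n_s(g)g^j_s,$$

with $h^j_s=f^j_s$ if $n_s=0$. Rewards and transitions are linear in the mixed action of player $j$. Hence $n_sq(\cdot\mid s,h)$ and $n_sr^k_s(h)$ are the same convex combinations of the corresponding quantities for $f$ and $g$.

It follows that, on the transient states, $n$ solves the nonsingular linear system for the expected numbers of visits under $h$. The probability under $h$ of ending in a recurrent class $C$ is then $\sum_{s\in C}n_s$, and $n$ is invariant on $C$. Thus $n=n(h)$. Summing $n_sr^k_s(h)$ over the recurrent states gives the result. □

**Lemma 1.2.** *Let $C$ be a recurrent class of $f$ on which player $j$ is completely mixed. Then $b^j(f)$ has a constant value $\beta$ on $C$. If $\phi^j(f)\le t<\beta$ on $C$, then player $j$ has a completely mixed stationary reply that gives him exactly $t$ on $C$.*

**Proof.** The value is constant because $b^j(f)\ge Pb^j(f)$. No action of player $j$ leads out of $C$, so a best reply has a recurrent class inside $C$ with payoff $\beta$. Let $m'$ be the vector of his state-action frequencies on that class, and let $m$ be the corresponding vector for $f$ on $C$. For $0\le\lambda<1$, the vector $(1-\lambda)m+\lambda m'$ is strictly positive and satisfies the balance equations. Normalizing it in each state gives a completely mixed reply with payoff $(1-\lambda)\phi^j(f)+\lambda\beta$. □

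Both existence proofs begin with the same decomposition of $S$. Fix $\tau\in(0,1)$. A *block* consists of a set $C\subseteq S$, a player $k$ (its *owner*) and a joint stationary strategy $e$ (its *base*) such that:

- $C$ is a recurrent class of $e$;
- all players other than $k$ are completely mixed on $C$;
- $\phi^k(e)\ge\tau$ on $C$.

Choose a maximal, possibly empty, family of blocks with pairwise disjoint state sets. From then on, "block" means a member of this family. Let $D$ be the union of the blocks and let $U=S\setminus D$. The definition and maximality give two properties.

**(B1)** While the owner of a block uses his base strategy there, no actions of the other players lead out of it.

**(B2)** If $C\subseteq U$ is a recurrent class of $f$ on which all players other than $k$ are completely mixed, then $\phi^k(f)<\tau$ on $C$.

## 2. N-person games with a given initial state

**Theorem 2.1.** *Let $N\ge2$ and $\kappa=(1+\sqrt N)^{-2}$.*

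(i) *For every $N$-person game, every state $s_0$ and every $\varepsilon>1-\kappa$, there is a stationary $\varepsilon$-equilibrium for $s_0$.*

(ii) *For every $\varepsilon<1-1/N$, there are an $N$-person game and a state $s_0$ for which there is no stationary $\varepsilon$-equilibrium.*

For part (i), we form the blocks with $\tau=\sqrt N/(1+\sqrt N)$, so that

$$(1-\tau)^2=\kappa,\qquad\tau^2=N\kappa.$$

Call a joint stationary strategy *admissible* if the owner of each block uses his base strategy there and all other mixed actions are completely mixed. All admissible strategies have the same carriers, and each block is a recurrent class for each of them. For $J\subseteq K$, an admissible strategy is *$J$-admissible* if it coincides with the base on every block whose owner is in $J$.

Below, $J$ will be the set of players who have not yet received enough. The following lemma says that if one of them has a very good reply, he can raise their total payoff, though not necessarily his own.

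**Lemma 2.2.** *Let $f$ be $J$-admissible, let $j\in J$, and suppose that $b^j_{s_0}(f)>1-\kappa$. Then there is a $J$-admissible $g$, differing from $f$ only in the strategy of player $j$, with*

$$\sum_{k\in J}\phi^k_{s_0}(g)>N\kappa.$$

**Proof.** On a block whose owner is not in $J$, player $j$ is completely mixed, so $b^j(f)$ is constant there by Lemma 1.2. Call such a block *bad* if this constant is at most $\tau$. Call all other blocks *good*, including those owned by members of $J$.

Let $\pi_s$ be the largest probability with which player $j$, starting from $s$ and playing against $f$, can arrange that a block is entered and that the first one entered is good. Thus $\pi=1$ on good blocks and $\pi=0$ on bad blocks. Put $u=\tau+(1-\tau)\pi$.

Consider any stationary deviation of player $j$, with transition matrix $P$. We have $u\ge Pu$ on good blocks because $u=1$ there, on bad blocks by (B1), and on $U$ by the optimality equation for $\pi$. Let $C$ be a recurrent class of $P$.

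- If $C$ meets a good block, then $u=1$ on $C$.
- If $C$ meets a bad block, then it lies in that block, and player $j$ gets at most $\tau\le u$ on $C$.
- If $C\subseteq U$, then he gets less than $\tau\le u$ on $C$, by (B2).

Hence $b^j(f)\le u$ by (1.1). Since $1-\kappa=\tau+(1-\tau)\tau$, the hypothesis gives $\pi_{s_0}>\tau$.

Take a stationary strategy that attains $\pi$. The probability of entering a good block first is the supremum of the corresponding finite horizon probabilities, each of which is continuous in the strategy. We may therefore perturb the strategy to a completely mixed one on $U$, while keeping this probability above $\tau$. This defines $g^j$ on $U$.

On a good block whose owner is not in $J$, let $g^j$ be a completely mixed reply that gives player $j$ at least $\tau$. If $f^j$ is not such a reply, Lemma 1.2 provides one. On the remaining blocks put $g^j=f^j$.

Then $g$ is $J$-admissible, and on every good block some member of $J$ gets at least $\tau$. Since rewards are non-negative, the sum in the lemma exceeds $\tau^2=N\kappa$. □

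For part (ii) we use an $N$-person variant of the Big Match.

**Example 2.3.** Let $\theta\in(0,1)$, $n=N-1$ and $M=\{1,\dots,n\}$. For $Z\subseteq M$, let $w(Z)\in\{0,1\}^N$ be the reward vector that gives $1$ to player $i\in M$ exactly when $i\in Z$, and $1$ to player $N$ exactly when $Z=\emptyset$.

Choices are made only in state $s_0$. Each player in $M$ chooses Left or Right, and player $N$ chooses Continue or Quit. Let $Z$ be the set of players choosing Left and let $Y=M\setminus Z$.

- After Continue, the reward is $w(Z)$ and play moves to a state $s_Z$. This state also has reward $w(Z)$, and from it play returns to $s_0$ with probability $1/(T_Z-1)$ per stage, where $T_Z=2\theta^{|Z|^2-n^2}$. The whole cycle has expected length $T_Z$.
- After Quit, the reward is $w(Y)$. With probability $\theta^{|Y|^2}$ play moves to an absorbing state with reward $w(Y)$, and otherwise it stays in $s_0$.

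Let $p_i$ be the probability that player $i$ chooses Left, and let $p(Z)$ be the resulting probability of $Z$. Define probability distributions on the subsets of $M$ by

$$\mu(Z)\propto p(Z)\,\theta^{|Z|^2},\qquad\nu(Y)\propto p(M\setminus Y)\,\theta^{|Y|^2}.$$

The payoff vector from $s_0$ is $\sum_Z\mu(Z)w(Z)$ if player $N$ never quits. It is $\sum_Y\nu(Y)w(Y)$ if he quits with positive probability.

Put $\mu_i=\sum_{Z\ni i}\mu(Z)$ and $\nu_i=\sum_{Y\ni i}\nu(Y)$. Comparing each set that omits $i$ with the set obtained by adding $i$ gives $(1-p_i)\mu_i\le\theta p_i$ and $p_i\nu_i\le\theta(1-p_i)$. Therefore

$$\mu_i\nu_i\le\theta^2\qquad\forall i\in M,\tag{2.1}$$

the left side being zero if $p_i\in\{0,1\}$. Next, for $i\in Z$ we have $p(\emptyset)p(Z)=p(\{i\})p(Z\setminus\{i\})$ and $|Z|^2-1-(|Z|-1)^2=2|Z|-2$. Therefore

$$\mu(\emptyset)\mu(Z)\le\theta^2\qquad\text{if }|Z|\ge2.\tag{2.2}$$

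The same inequality holds for $\nu$.

**Proof of Theorem 2.1.** (i) We may assume $\varepsilon<1$. Choose $\Lambda>0$ with $\kappa\Lambda/(\Lambda+1)\ge1-\varepsilon$. We construct strategies $f_0,f_1,\dots$, and write

$$c^k_m=m\,\phi^k_{s_0}(f_m),\qquad J_m=\{k\in K\mid c^k_m<\Lambda\}.$$

Each $f_m$ will be $J_m$-admissible. Start with any $K$-admissible $f_0$.

If $b^j_{s_0}(f_m)\le1-\kappa$ for all $j\in J_m$, stop. Otherwise take $g$ from Lemma 2.2. Let $f_{m+1}$ be the mixture of $f_m$ and $g$ given by Lemma 1.1 with $\lambda=1/(m+1)$. Then

$$c^k_{m+1}=c^k_m+\phi^k_{s_0}(g)\qquad\forall k\in K.$$

Hence $J_{m+1}\subseteq J_m$. The strategy $f_{m+1}$ is $J_m$-admissible, and so it is $J_{m+1}$-admissible.

For $k\in J_m$ we have $c^k_{m+1}<\Lambda+1$. Thus each step raises $\sum_k\min\{c^k_m,\Lambda+1\}$ by more than $N\kappa$. This sum never exceeds $N(\Lambda+1)$, so the construction stops at some $m\le(\Lambda+1)/\kappa$.

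At that point a player in $J_m$ has regret at most $1-\kappa<\varepsilon$. A player outside $J_m$ has payoff at least $\Lambda/m\ge1-\varepsilon$, and so his regret is also at most $\varepsilon$.

(ii) Put $\alpha=1-\varepsilon>1/N$, and suppose that Example 2.3 has a stationary $\varepsilon$-equilibrium for $s_0$. Assume that player $N$ never quits. The other case follows by interchanging $\mu$ with $\nu$ and Left with Right.

Each $i\in M$ can get $1$ by choosing Left, so $\mu_i\ge\alpha$. By (2.1), $\nu_i\le N\theta^2$. Hence player $N$ can get $\nu(\emptyset)\ge1-N^2\theta^2$ by quitting, which forces $\mu(\emptyset)\ge\alpha-N^2\theta^2$. For small $\theta$ this is at least $1/N$, and (2.2) gives $\mu(Z)\le N\theta^2$ whenever $|Z|\ge2$. Consequently

$$N\alpha-N^2\theta^2\le\mu(\emptyset)+\sum_{i\in M}\mu_i=1+\sum_{|Z|\ge2}(|Z|-1)\mu(Z)\le1+2^NN^2\theta^2.$$

Since $N\alpha>1$, this is false for sufficiently small $\theta$. □

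The objective functions in [8] are sums over all states. Theorem 2.1 also bounds sums of this kind.

**Corollary 2.4.** *For every $N$-person game and every $\varepsilon>1-(1+\sqrt N)^{-2}$, there is a joint stationary strategy $f$ with*

$$\sum_{s\in S}\left[b^k_s(f)-\phi^k_s(f)\right]\le\varepsilon|S|\qquad\forall k\in K.$$

**Proof.** Add an initial state without choices, from which play moves to a uniformly distributed state of $S$, and apply Theorem 2.1(i). □

## 3. Two-person games with arbitrary initial state

The average over states in Corollary 2.4 cannot be replaced by a maximum, whatever constant below $1$ is used. Recall that a game has *perfect information* if in each state at most one player has more than one action.

**Theorem 3.1.** *For every $\varepsilon<1$, there is a finite two-person game with perfect information in which no joint stationary strategy is an $\varepsilon$-equilibrium for all initial states. The rewards can be taken to be zero outside four absorbing states, whose reward vectors are $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$.*

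The games are assembled from copies of the following one.

**Example 3.2.** The game $G$ has four non-absorbing states, in which rewards are zero. It has four absorbing states, which we identify with their reward vectors

$$p_1=(5,3),\quad p_2=(3,5),\quad p_3=(0,4),\quad p_4=(4,0).$$

The moves are as follows.

| State | Player to move | First action | Second action |
|---|---|---|---|
| 1 | 1 | pass: go to state 2 | quit: go to state 3 |
| 2 | 2 | pass: go to state 1 | quit: go to state 4 |
| 3 | 2 | settle: go to $p_1$ | gamble: go to $p_3$ or state 1, each with probability $1/2$ |
| 4 | 1 | settle: go to $p_2$ | gamble: go to $p_4$ or state 2, each with probability $1/2$ |

The game is symmetric in the two players.

**Lemma 3.3.** *Let $f$ be a joint stationary strategy in $G$, and let $\gamma=1/20$.*

(i) *Some player has regret at least $\gamma$ in one of the states $1,\dots,4$.*

(ii) *Each player has a stationary best reply to $f$ under which absorption occurs with probability $1$ from every state.*

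**Proof.** (i) Suppose that all regrets are below $\gamma$. If the two actions in a state have continuation payoffs under $f$ that differ by at least $1/2$ for the player to move, then the worse action has probability at most $2\gamma$. Let $\xi_1,\xi_2$ be the probabilities of quitting in states 1 and 2. Let $\sigma_3,\sigma_4$ be the probabilities of settling in states 3 and 4.

If $\xi_1>0$, player 2 can get $4$ from states 1 and 2 by always passing and gambling. His payoff in both states therefore exceeds $4-\gamma$. Gambling in state 3 is then worth more than $4-\gamma/2$ to him, so $\sigma_3\le2\gamma$. Likewise, if $\xi_2>0$, then the payoff to player 1 in states 1 and 2 exceeds $4-\gamma$, and $\sigma_4\le2\gamma$.

Starting from state 1 or 2, state 3 is visited only if $\xi_1>0$, and state 4 only if $\xi_2>0$. At a visit with settling probability $\sigma\le2\gamma$, the conditional probability of a settlement, given absorption at that visit, is $2\sigma/(1+\sigma)\le4\gamma$. So in all cases, play from state 1 or 2 ends in $p_1$ or $p_2$ with probability at most $4\gamma$.

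If $\xi_1$ and $\xi_2$ were both positive, the two payoffs in state 1 would have a sum that is greater than $8-2\gamma$ and at most $4+16\gamma$. This is impossible, so by symmetry we may assume $\xi_2=0$.

Now play from state 2 can end only in $p_1$ or $p_3$. Thus $\phi^1_2(f)\le20\gamma=1$ and $\phi^2_2(f)\le4$. Gambling in state 4 is worth at most $5/2$ to player 1, so $\sigma_4\ge1-2\gamma$. By quitting in state 2, player 2 gets at least $5(1-2\gamma)>4+\gamma$, a contradiction.

(ii) Take any stationary best reply. The only possible non-absorbing recurrent class is $\{1,2\}$, with both players passing, and it pays $0$. If it occurs, let the player quit instead. This lowers none of his payoffs and makes absorption certain. □

**Proof of Theorem 3.1.** Let $0<\varepsilon<1$, and suppose that every game of the stated kind has a stationary $\varepsilon$-equilibrium for all initial states. We collect the resulting payoffs and best reply values in a convex set, and show that Lemma 3.3 leaves no possible shape for that set.

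*Step 1: the set $\Omega$.* Let $S_0$ consist of the four absorbing states in the theorem. Obtain $S_{n+1}$ from $S_n$ by adding the following states, all with zero rewards:

(a) for each rational probability vector with finite support in $S_n$, a state without choices that has this transition vector;

(b) for each quadruple $(s_1,\dots,s_4)$ of states of $S_n$, a copy of states $1,\dots,4$ of $G$ in which the transitions to $p_i$ lead to $s_i$ instead.

The union of the $S_n$ is countable, and only finitely many states can be reached from any given one. It is therefore an increasing union of finite closed sets containing $S_0$. These sets define games $\Gamma_1,\Gamma_2,\dots$ of the stated kind.

Let $f_m$ be a stationary $\varepsilon$-equilibrium of $\Gamma_m$ for all initial states. After passing to a diagonal subsequence, $(\phi_s(f_m),b_s(f_m))$ converges for every state $s$ to a point $(\bar\phi_s,\bar b_s)\in\mathbb R^2\times\mathbb R^2$. With vector inequalities read coordinatewise, let

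$$\Omega=\operatorname{cl}\{(x,u)\mid x\ge\bar\phi_s\text{ and }u\le\bar b_s\text{ for some }s\}.$$

At a state of type (a), both $\phi$ and $b$ are averages of their values at the successors. Hence $\Omega$ is convex. It is preserved by increasing $x$ and by decreasing $u$, so it has interior points. It contains $(w,w)$ for every $w\in\{0,1\}^2$, and all its points satisfy

$$x\ge0,\qquad u^k\le\min\{1,x^k+\varepsilon\}\quad(k=1,2).\tag{3.1}$$

For every interior point $(x,u)$ there is a state $s$ with $\bar\phi_s<x$ and $\bar b_s>u$ in both coordinates.

*Step 2: a restriction on tangent cones.* Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$, and put $d=(0,-e_1-e_2)$. Let $z\in\Omega$, and let $T$ be the tangent cone at $z$, that is, the closed convex cone generated by $\Omega-z$. We claim:

**(∗)** *If $d\in\operatorname{int}T$, and $T$ contains the plane $\{(Lp,p)\mid p\in\mathbb R^2\}$ for some linear map $L$, then $T$ contains $(0,e_1)$ or $(0,e_2)$.*

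Fix $\eta>0$. Every point $(Lp,p)+\eta d$ is interior to $T$. So for small $t>0$, the affine map

$$(X(p),V(p))=z+t\left[(Lp,p)+\eta d\right]$$

sends $0,p_1,\dots,p_4$ into the interior of $\Omega$. Note that $X(0)\ge0$ and $V(p)=V(0)+tp$.

Choose states $s_i$ with $\bar\phi_{s_i}<X(p_i)$ and $\bar b_{s_i}>V(p_i)$. For large $m$, the same inequalities hold for $\phi_{s_i}(f_m)$ and $b_{s_i}(f_m)$, and $\Gamma_m$ contains a copy of $G$ with exits $s_1,\dots,s_4$.

The restriction of $f_m$ to this copy is a joint strategy in $G$. By Lemma 3.3(i), some player $k$ has regret at least $\gamma$ in $G$ at some state $s$. Let $\pi_i$ be the probability in $G$ of ending in $p_i$ from $s$, so that $p=\sum_i\pi_ip_i$ is the payoff vector there. In $\Gamma_m$ we have

$$\phi_s(f_m)\le\sum_i\pi_iX(p_i)+\Big(1-\sum_i\pi_i\Big)X(0)=X(p).$$

Either player can use the reply of Lemma 3.3(ii) until play leaves the copy, and a best reply to $f_m$ afterwards. His best reply value in $G$ is at least his coordinate of $p$, and for player $k$ it is larger by at least $\gamma$. Hence

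$$b_s(f_m)\ge V(p)+t\gamma e_k.$$

Along a subsequence, $s$ and $k$ are constant and $p$ converges. For the limit $p$ we obtain $(X(p),V(p)+t\gamma e_k)\in\Omega$, and so

$$(Lp,p)+\eta d+\gamma(0,e_k)\in T.$$

Adding $(-Lp,-p)\in T$ gives $\eta d+\gamma(0,e_k)\in T$. Letting $\eta\downarrow0$ along a sequence with constant $k$ proves (∗).

*Step 3: the two players' bounds separate.* A closed convex set with interior points is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique [15, Theorem 18.8]. At such a point $z$ of $\Omega$, the tangent cone is

$$T=\{(x,u)\mid\alpha\cdot u\le\beta\cdot x\},$$

where $\alpha,\beta\ge0$ by the monotonicity of $\Omega$.

Suppose that both coordinates of $\alpha$ are positive. If $\beta\ne0$, then $Lp=(\alpha\cdot p)\beta/\|\beta\|^2$ contradicts (∗). If $\beta=0$, then $z$ maximizes $\alpha\cdot u$ over $\Omega$, so $u=(1,1)$ at $z$. But then $u^1=1$ and $u^2=1$ are two different supporting hyperplanes at $z$.

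Thus each of these half-spaces involves at most one of $u^1,u^2$. Consequently

$$\Omega=\{(x,u)\mid x\ge0,\ u\le F(x)\},\qquad F^k(x)=\max\{u^k\mid(x,u)\in\Omega\}.$$

The functions $F^1,F^2$ are finite and concave on the non-negative quadrant. By (3.1) and the four absorbing states, $F^k(x)\le x^k+\varepsilon$, and $F^k(x)=1$ whenever $x^k\ge1$.

*Step 4: the contradiction.* Choose $\eta>0$ with $\varepsilon+\eta<1$. By concavity, $F$ is Lipschitz on the square $I=[\eta,1]^2$. We have $F^k\le\varepsilon+\eta$ on the side $x^k=\eta$, and $F^k=1$ on the side $x^k=1$.

The Poincaré–Miranda theorem [13] states that a continuous map from a square to $\mathbb R^2$ has a zero if, for each $k$, its $k$th coordinate is non-positive on the lower $k$th side and non-negative on the upper one. Applying it to $F-y$ for each $y\in[\varepsilon+\eta,1]^2$ gives

$$F(I)\supseteq[\varepsilon+\eta,1]^2.$$

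A Lipschitz map is differentiable almost everywhere, and the area of $F(I)$ is at most $\int_I|\det DF|$ (see [7, Chapter 3]). Hence $F$ has an invertible derivative $H$ at some interior point $x_0$ of $I$. The tangent cone of $\Omega$ at $(x_0,F(x_0))$ is $\{(x,u)\mid u\le Hx\}$. With $L=H^{-1}$, this contradicts (∗). □

The proof gives no bound on the number of states needed for a given $\varepsilon$.

## 4. Two-person, zero sum games

In a zero sum game, a player whose payoff is at least $1/2$ has regret at most $1/2$, and in each state at least one player is in this position. He is therefore free to mix completely, which limits the recurrent classes that his opponent can create. This allows all initial states to be handled at once.

**Theorem 4.1.** (i) *For every two-person zero sum game and every $\varepsilon>1/2$, there is a pair of stationary strategies that is an $\varepsilon$-equilibrium for all initial states.*

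(ii) *For every $\varepsilon<1/2$, there are a two-person zero sum game and an initial state for which there is no stationary $\varepsilon$-equilibrium.*

**Proof.** For $N=2$, Example 2.3 is zero sum, so (ii) follows from the proof of Theorem 2.1(ii). To prove (i), form the blocks with $\tau=1/2$.

*Play on $D$.* On each block, let the owner use his base strategy. Under the base, his opponent gets at most $1/2$. By Lemma 1.2, the opponent's best reply value on the block is a constant $\beta$. If $\beta\le1/2$, let him use a best reply. If $\beta>1/2$, let him use a reply with payoff exactly $1/2$, as provided by that lemma.

The payoffs are now constant on each block, and the owner gets at least $1/2$. Together with (B1), this gives:

**(B3)** If a player gets less than $1/2$ on a block, then he cannot leave it, and he is using a best reply there.

Let $w_s$ be the resulting payoff to player 1 for $s\in D$.

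*Play on $U$.* Let $\eta>0$ be smaller than the reciprocal of the size of every action set. Let $\bar x_s,\bar y_s$ be the uniform mixed actions of players 1 and 2 in state $s$. For $v\in[0,1]^S$ with $v=w$ on $D$, and for $s\in U$, define

$$E_s(x,y;v)=\sum_{s'\in S}q(s'\mid s,x,y)\,v_{s'},$$

$$m_s(v)=\min_yE_s(\bar x_s,y;v),\qquad M_s(v)=\max_xE_s(x,\bar y_s;v).$$

Here $x$ and $y$ range over the mixed actions that give every action probability at least $\eta$. Clearly

$$m_s(v)\le E_s(\bar x_s,\bar y_s;v)\le M_s(v).$$

Replace each $v_s$, $s\in U$, by the point of $[m_s(v),M_s(v)]$ nearest to $1/2$. This map is continuous, so by Brouwer's theorem it has a fixed point $v^\eta$. Choose mixed actions in each $s\in U$ as follows.

- If $v^\eta_s<1/2$, then $v^\eta_s=M_s(v^\eta)$. Use $\bar y_s$ and a maximizing $x$.
- If $v^\eta_s>1/2$, then $v^\eta_s=m_s(v^\eta)$. Use $\bar x_s$ and a minimizing $y$.
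- If $v^\eta_s=1/2$, use completely mixed $x,y$ with $E_s(x,y;v^\eta)=1/2$. These exist by the intermediate value theorem.

Together with the play on $D$, this defines a pair $f^\eta$ that is completely mixed on $U$. A recurrent class of $f^\eta$ inside $U$ would give both players less than $1/2$, by (B2), which is impossible. So $D$ is reached with probability $1$. Since $v^\eta_s=E_s(f^\eta_s;v^\eta)$ on $U$ and $v^\eta=w$ on $D$, we obtain

$$\phi^1(f^\eta)=v^\eta.\tag{4.1}$$

*The regrets.* Let $\eta\downarrow0$ along a sequence for which $v^\eta$ converges to some $v$. Put

$$W=\{s\in S\mid v_s<1/2\},\qquad u_s=\min\{v_s,1/2\}+1/2.$$

For all sufficiently small $\eta$ in the sequence, player 2 uses $\bar y_s$ in every $s\in W\cap U$. Passing to the limit in $v^\eta_s=M_s(v^\eta)$ gives

$$v_s\ge E_s(a,\bar y_s;v)\qquad\text{for all }s\in W\cap U\text{ and all actions }a.\tag{4.2}$$

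Fix such an $\eta$, and let $P$ be the transition matrix of any stationary deviation of player 1 from $f^\eta$. Then $u\ge Pu$. Indeed, outside $W$ we have $u=1$. On $W\cap U$ the inequality follows from (4.2) and $u\le v+1/2$. On $W\cap D$ it follows from (B3).

Let $C$ be a recurrent class of $P$. As $u$ is constant on $C$, either $u=1$ on $C$ or $C\subseteq W$. Suppose that $C\subseteq W$. If $C$ meets $D$, then by (B3) it lies in one block, and player 1 gets at most $w\le u$ on it. If $C\subseteq U$, then player 2 is completely mixed on $C$, and by (B2) player 1 gets less than $1/2\le u$.

Thus (1.1) and (4.1) yield

$$b^1_s(f^\eta)\le u_s\le\phi^1_s(f^\eta)+\tfrac12+\|v-v^\eta\|_\infty\qquad\forall s\in S.$$

The same argument with $1-v$ in place of $v$ gives this bound for player 2. It remains to take $\eta$ so small that $\|v-v^\eta\|_\infty\le\varepsilon-1/2$. □

The global minima of the program NLP 4.2 of [8] give pairs that minimize the sum of all regrets,

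$$\delta(f)=\sum_{s\in S}\left[b^1_s(f)+b^2_s(f)-1\right]$$

(see [8, Corollary 4.3]). Such pairs need not come near the bound of Theorem 4.1.

**Corollary 4.2.** *For every $\varepsilon<1$, there is a two-person zero sum game in which $\delta$ attains its minimum, but no minimizer is an $\varepsilon$-equilibrium for all initial states.*

**Proof.** Take Example 2.3 with $N=2$, and write $p$ for the probability of Left. In each of the three non-absorbing states,

$$b^1=1,\qquad b^2=\max\left\{\frac{1-p}{1-p+p\theta},\ \frac{p}{p+(1-p)\theta}\right\}.$$

Hence $\delta$ is minimal exactly when $p=1/2$. In that case player 2 gets $1/(1+\theta)$ from $s_0$, whatever stationary strategy he uses. The regret of player 1 is then also $1/(1+\theta)$, which exceeds $\varepsilon$ for small $\theta$. □

**Remark.** We have not decided whether Theorem 4.1(i) holds at $\varepsilon=1/2$ itself. The bounds in Theorem 2.1 agree to first order in $1/N$, but they do not determine the threshold for any fixed $N$. For two-person non-zero sum games with a given initial state, they place it between $1/2$ and $2\sqrt2-2$.
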